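\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Kc{\mathcal{K}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\Xb{\bar{X}}
\newcommand{\step}[1]{\smallskip\noindent{\rm(#1)}\ }

\title{Anomalous Rates and Escaping Approximate Equilibria\\ in a Linear--Quadratic Mean Field Game with Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field games with branching describe large populations of agents who die and reproduce. We study how well they approximate the game with $n$ initial agents in the linear--quadratic model of Claisse, Ren and Tan, where the initial positions are Gaussian and the mean number of offspring is quadratic in the position. We assume that every death leaves at least one child, and we impose a second moment bound. First we show that any solution of the mean field game is an $\eps_n$-Nash equilibrium whose best possible error is $\eps_n=n^{-\min(1,q_*-1)+o(1)}$, where $q_*>1$ is given by two Riccati equations. Every exponent in $(0,1]$ occurs. Then, on an explicit open set of parameters, we construct two sequences of approximate equilibria, with vanishing error, whose barycentres escape to $\pm\infty$ at the scale $\sqrt{\log n}$. For these parameters the mean field game has exactly one solution, or none. For weak branching and large initial variance, and among the affine feedbacks arising in the mean field game, we identify the exact threshold at which this escape begins.
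\end{abstract}

\section{Introduction}

Mean Field Games (MFG), introduced by Lasry and Lions~\cite{LL} and by Huang \emph{et al.}~\cite{HMC}, replace a game between many similar agents with a fixed point problem for one of them. Two kinds of results justify this replacement. In one direction, a solution of the MFG yields an approximate Nash equilibrium of the $n$-player game. For linear--quadratic models the error can be made of order $1/n$, see Huang and Yang~\cite{HY}. In the other direction, under suitable growth conditions, approximate equilibria can only accumulate at solutions of the MFG, possibly in a weak sense. We refer to Lacker~\cite{Lacker} and Fischer~\cite{Fischer} for this limit theory, and to Huang and Zhou~\cite{HZ} for a comparison of the finite and limit problems in the linear--quadratic case.

\vspace{0.5em}

Claisse, Ren and Tan~\cite{CRT} extended the MFG framework to agents who die and leave offspring. They proved the approximate Nash property, without a rate, for bounded couplings and bounded branching coefficients, and they left the limit theory open. They also solved a linear--quadratic model on a short horizon. In their simulations, the solution of this model goes through a singularity, after which the population moves away from its target, and then it explodes. Their approximation theorem does not cover this model, so the meaning of these phenomena for the finite game was not known. More recently, Cao \emph{et al.}~\cite{CaoRT} obtained a weak error of order $1/n$ for uncontrolled McKean--Vlasov branching diffusions with bounded smooth coefficients.

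\vspace{0.5em}

Quadratic reproduction is known to be critical. For branching Brownian motion with a quadratic breeding rate, the expected population blows up in finite time while the population itself stays finite, see Berestycki \emph{et al.}~\cite{BBHH} and the references therein. The corresponding deterministic equation is solved by Alfaro and Carles~\cite{AC}. Two ideas from the probabilistic literature guide our proofs. The first is that expected and almost sure growth differ along paths that go through a bottleneck~\cite{BBHHR}. The second is that a sum of random exponentials can be dominated by its extreme terms, as in the random energy model~\cite{Derrida,BBM}.

\vspace{0.5em}

In this paper, we examine both directions of the approximation for the linear--quadratic model of~\cite{CRT}. Each agent controls the drift of a Brownian motion and dies at rate $\gamma$. When it dies at position $x$, it leaves $1+\lambda x^2/\gamma$ children on average. We assume that it leaves at least one, and we bound the second moment of this number. The agents alive at time $T$ wish to be close to a point $x_0$ and to the barycentre of the others. The initial positions are Gaussian with variance $v_0$.

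\vspace{0.5em}

Our first result, Theorem~\ref{thm:rate}, gives matching upper and lower bounds. For any solution of the MFG, the largest gain from a unilateral deviation is
\[
 n^{-\min(1,\,q_*-1)+o(1)},\qquad \frac{1}{q_*}=\max_{t\in[0,T]}h_tv_t,
\]
where $v$ solves the forward Riccati equation of~\cite{CRT} and $h$ solves a backward one. Thus the approximate Nash property holds on the whole domain of existence of the MFG. However, no polynomial rate is valid throughout this domain, since the exponent tends to zero at the explosion.

\vspace{0.5em}

Our second result, Theorem~\ref{thm:escape}, shows that the MFG can miss approximate equilibria altogether. It requires an explicit condition on $(T,\gamma,\lambda,\delta)$, where $\delta$ is the weight of the interaction. The condition holds on every horizon if $\lambda$ is small, and for every $\lambda$ if the horizon is short. As soon as $v_0$ exceeds the value at which the singularity occurs, the finite game has two sequences of approximate equilibria whose barycentres are of order $\pm\sqrt{\log n}$. They coexist with the unique solution of the MFG, and they persist when the MFG has no solution. Their error vanishes simultaneously for all agents and all times, conditionally on the past. This requirement is in the spirit of Djete and Touzi~\cite{DT}. Theorem~\ref{thm:converse} shows that the threshold is sharp for small $\lambda$ and $v_0>\lambda^{-1/2}$, among the affine feedbacks arising in the MFG. We are not aware of earlier results of either kind for games with branching.

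\vspace{0.5em}

Let us stress what is not claimed. The escaping equilibria are approximate, not exact. Both phenomena rely on unbounded reproduction, so they do not rule out a limit theory under the boundedness assumptions of~\cite{CRT}. Finally, the numerical values simulated in~\cite{CRT} fall under Theorem~\ref{thm:rate} whenever the MFG has a solution, but not under Theorem~\ref{thm:escape}.

\vspace{0.5em}

Section~\ref{sec:form} presents the model and reduces the Nash error to the fluctuations of a barycentre. Section~\ref{sec:rate} establishes the sharp rate, and Section~\ref{sec:escape} deals with the escaping equilibria. Two moment estimates are proved in the appendix.

\paragraph{Notations.}
(i) Agents carry Ulam--Harris labels. Agent $k$ is born at time $S_k$ and leaves at time $T_k\le T$, and $K_t$ is the set of agents alive at time $t$. A \emph{family} consists of one agent and all its descendants.

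\noindent(ii) We write $\|\cdot\|_p$ for the norm of $L^p(\P)$, and $Z^{(r)}:=\E[Z\,|\,\Fc_r]$.

\noindent(iii) The positive constants $c$ and $C$ may change from line to line and never depend on $n$. Numbered references to~\cite{CRT} follow its arXiv version.

\section{Formulation of the Problem}\label{sec:form}

\subsection{The Finite Population Game}

Fix $T,\gamma,\lambda,\delta,v_0>0$ and $x_0,\rho_0\in\R$. We use the construction of~\cite[Section~2.1]{CRT}, in which each label has its own Brownian motion $W^k$ and its own Poisson random measure. The filtration $(\Fc_t)$ is the augmented one generated by these noises and the initial positions.

There are $n\ge2$ initial agents, with independent positions of law $m_0=\mathcal N(\rho_0,v_0)$. Agent $k$ chooses a predictable control $\alpha^k$ and moves according to $dX^k_t=\alpha^k_t\,dt+\sqrt2\,dW^k_t$. It dies at rate $\gamma$. If it dies at position $x$, it is replaced there by $\ell$ children with probability $p_\ell(x)$. Its cost, counted as zero if it is never born, is
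\begin{equation}\label{eq:cost}
 \int_{S_k}^{T_k}\tfrac12|\alpha^k_s|^2\,ds+g(X^k_T,\Xi^k)\1_{T_k=T},
 \qquad g(x,\xi):=\tfrac12(x-x_0)^2+\tfrac\delta2(x-\xi)^2 .
\end{equation}
Here $\Xi^k$ is the barycentre at time $T$ of the agents outside the family of $k$. On $\{T_k=T\}$ these are all the other agents, as in~\cite[Section~3.3]{CRT}. We denote by $J^n_k$ the expectation of~\eqref{eq:cost}.

Only the mean of the offspring law is specified in~\cite[Section~3.4]{CRT}. The following assumption is in force throughout. It holds for instance for one plus a Poisson variable of mean $\lambda x^2/\gamma$.

\begin{Assumption}\label{ass:off}
For all $x\in\R$, we have $p_0(x)=0$, $\sum_\ell \ell p_\ell(x)=1+\lambda x^2/\gamma$ and $\sum_\ell\ell^2p_\ell(x)\le C(1+x^2)^2$.
\end{Assumption}

Let $\kappa:=\delta/(1+\delta)$, and let $a>0$ solve $\dot a=a^2+\gamma a$ with $a_T=1+\delta$. To each \emph{target} $z\in\R$ we associate
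\[
 \alpha^z(t,x):=-a_t(x-z),\qquad \xi(z):=\frac z\kappa-\frac{x_0}\delta .
\]
The \emph{profile} $\alpha^z$ is the one in which every agent uses this feedback. The equation $\partial_tu+\partial_{xx}u-\frac12|\partial_xu|^2-\gamma u=0$ with $u(T,\cdot)=g(\cdot,\xi(z))$ has a solution of the form $u(t,x)=\frac12a_t(x-z)^2+u_0(t)$. Suppose that agent $k$ is alive at a stopping time $\tau$ and then uses a control $\alpha_s=\alpha^z(s,X^k_s)+\beta_s$ of finite conditional energy. It\^o's formula gives
\begin{equation}\label{eq:verif}
 \E\Big[\int_\tau^{T_k}\tfrac12\alpha_s^2\,ds+g\big(X^k_T,\xi(z)\big)\1_{T_k=T}\,\Big|\,\Fc_\tau\Big]
 =u(\tau,X^k_\tau)+\E\Big[\int_\tau^{T_k}\tfrac12\beta_s^2\,ds\,\Big|\,\Fc_\tau\Big].
\end{equation}
Hence $\alpha^z$ is the unique best response to the deterministic barycentre $\xi(z)$.

\subsection{The Mean Field Game with Branching}

Fix $z$ and consider the profile $\alpha^z$. Let $\P_{s,x}$ be the law of a family started from one agent at position $x$ at time $s$. For $\varphi\ge0$, the classical many-to-one formula (see, \emph{e.g.},~\cite{HH}) reads
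\[
 P_{s,t}\varphi(x):=\E_{s,x}\Big[\sum_{k\in K_t}\varphi(X^k_t)\Big]
 =\E\Big[e^{\lambda\int_s^tX_r^2dr}\varphi(X_t)\Big],
\]
where $dX_r=\alpha^z(r,X_r)\,dr+\sqrt2\,dW_r$ and $X_s=x$. Indeed, the descendants of degree $j$ contribute the weight $e^{-\gamma(t-s)}\big(\int_s^t(\gamma+\lambda X_r^2)\,dr\big)^j/j!$.

Set $m_t:=m_0P_{0,t}$. By~\eqref{eq:verif}, a \emph{solution of the MFG} in the sense of~\cite[Section~2.2]{CRT} amounts to a target $z$ for which $m_T$ is a finite measure with barycentre $\xi(z)$.

To compute $m_T$, we introduce the backward equations
\begin{equation}\label{eq:riccati}
 \dot h=-2h^2+2ah-2\lambda,\qquad \dot\eta=(a-2h)\eta-ah,\qquad h_T=\eta_T=0 .
\end{equation}

\begin{Assumption}\label{ass:h}
The solution $h$ is finite on $[0,T]$.
\end{Assumption}

Under this assumption, $h$ and $\eta$ are positive on $[0,T)$. The function $M_t:=e^{H_t}$, where
\[
 H_t(x):=\tfrac12h_tx^2+\eta_tzx+\int_t^T\big(h_s+(\eta_s^2+a_s\eta_s)z^2\big)\,ds,
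\]
solves $\partial_tM+\partial_{xx}M+\alpha^z\partial_xM+\lambda x^2M=0$ with $M_T=1$. Girsanov's theorem, applied to two linear diffusions, then yields
\begin{equation}\label{eq:tilt}
 P_{s,t}[\varphi M_t](x)=M_s(x)\,\E\big[\varphi(Y_t)\,\big|\,Y_s=x\big],
 \qquad dY_t=\big(\alpha^z(t,Y_t)+2H_t'(Y_t)\big)dt+\sqrt2\,dW_t .
\end{equation}
In particular, $M_s(x)$ is the expected final size of a family started at $(s,x)$, and almost surely finitely many agents are born. Given $Y_0=x$, the variable $Y_T$ is Gaussian. Its variance does not depend on $(x,z)$, and its mean is $Ax+Bz$, where
\[
 A:=e^{\int_0^T(2h_s-a_s)ds},\qquad B:=\int_0^Te^{\int_t^T(2h_s-a_s)ds}(a_t+2\eta_t)\,dt .
\]
We set $v^*:=1/h_0$ and, when $v_0<v^*$,
\[
 \theta:=\frac1{1+\delta}\Big(B+\frac{A\eta_0v_0}{1-h_0v_0}\Big).
\]
The next statement complements~\cite[Proposition~3.11]{CRT}, whose proof essentially contains the existence part.

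\begin{Proposition}\label{prop:mfg}
If Assumption~\ref{ass:h} fails or $v_0\ge v^*$, the MFG has no solution. Otherwise, it has exactly one solution provided that $\delta\theta\neq1$.
\end{Proposition}

\begin{proof}
If $h$ is finite on $[s,T]$, then $m_T(\R)=\langle m_s,M_s\rangle\ge\E[M_s(X_s)]$ with $X_0\sim m_0$. The variable $X_s$ is Gaussian, with variance bounded below uniformly in $s$. So $m_T(\R)=\infty$ for every $z$ if $h$ blows up. Taking $s=0$ gives the same conclusion if $h_0v_0\ge1$.

If $h_0v_0<1$, then $M_0m_0$ is a multiple of a Gaussian law, and~\eqref{eq:tilt} shows that the barycentre of $m_T$ is
\[
 \rho(z):=A\,\frac{\rho_0+v_0\eta_0z}{1-h_0v_0}+Bz .
\]
The affine functions $\rho$ and $\xi$ have slopes $(1+\delta)\theta$ and $(1+\delta)/\delta$, whence the result.
\end{proof}

Since $\theta$ is the slope of the barycentre as a function of $x_0+\delta\xi=(1+\delta)z$, it is the quantity so denoted in~\cite{CRT}. The singularity observed there is $\delta\theta=1$.

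Suppose that $v_0<v^*$. By~\eqref{eq:tilt}, $M_tm_t$ is a multiple of a Gaussian law whose variance solves $\frac{d}{dt}\tilde v=2(2h-a)\tilde v+2$. Hence $m_t$ is a multiple of a Gaussian law with variance $v_t=(h_t+1/\tilde v_t)^{-1}$. This variance does not depend on $z$ and satisfies
\begin{equation}\label{eq:v}
 \dot v=2\lambda v^2-2av+2,\qquad h_tv_t<1\quad\text{on }[0,T].
\end{equation}

\subsection{Approximate Nash Equilibria}

From now on Assumption~\ref{ass:h} holds. Under the profile $\alpha^z$ with $n$ initial agents, we write
\[
 V(\varphi):=\sum_{k\in K_T}\varphi(X^k_T),\quad N:=V(1),\quad
 \Xb:=\frac1N\sum_{k\in K_T}X^k_T,\quad D:=\max_{k\in K_T}|X^k_T-\xi(z)| .
\]
Notice that $N\ge n$. Under $\P_{s,x}$, the symbols $V$ and $N$ refer to the single family. The following estimates are proved in Appendix~\ref{app}.

\begin{Lemma}\label{lem:mom}
{\rm(i)} For every $p\ge1$, we have $\|D\|_p\le C_p(\sqrt{\log n}+|z|)$.

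\noindent{\rm(ii)} For $q\in(1,2]$, $s\le r\le T$ and $\varphi$ affine,
\[
 \E_{s,x}\big|V(\varphi)-V(\varphi)^{(r)}\big|^q\le
 C\int_r^TP_{s,t}\big[(1+|\cdot|^2)^q|P_{t,T}\varphi|^q\big](x)\,dt+C\,P_{s,T}\big[|\varphi|^q\big](x).
\]
The constants do not depend on $z$, $s$, $r$, $x$ or $\varphi$.
\end{Lemma}

We also use the Paley--Zygmund inequality, which follows from H\"older's: if $\E Z>0$ and $q>1$,
\begin{equation}\label{eq:PZ}
 \P\big(Z\ge\tfrac12\E Z\big)\ge\Big(\frac{(\E Z/2)^q}{\E|Z|^q}\Big)^{1/(q-1)} .
\end{equation}

The smallest $\eps$ for which $\alpha^z$ is an $\eps$-Nash equilibrium in the sense of~\cite[Theorem~3.9]{CRT} is
\[
 \eps_n(z):=\sup_k\,\sup_{\alpha^k}\big\{J^n_k(\alpha^z)-J^n_k(\alpha^k,\alpha^{z,-k})\big\}.
\]
A deviation of $k$ does not affect $\Xi^k$, so it does not matter whether the other agents play in open or closed loop. This notion is weak in our model, because it hardly constrains an agent who is born with small probability. We therefore use a stronger one for all upper bounds.

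For $k$ alive at a stopping time $\tau$, let the \emph{regret} $R^k_\tau$ be the essential supremum, over all deviations of $k$ after $\tau$, of the decrease of its conditional cost given $\Fc_\tau$. Using the right-continuous version provided by~\eqref{eq:regret} below, we set
\[
 \bar\eps_n(z):=\E\Big[\sup_{t<T}\max_{k\in K_t}R^k_t\Big].
\]

\begin{Lemma}\label{lem:regret}
Let $\xi=\xi(z)$. On $\{k\in K_\tau\}$,
\begin{equation}\label{eq:regret}
 R^k_\tau=\frac{\kappa^2}2\,\E\Big[\int_\tau^{T_k}a_s^2\big(\E[\Xi^k|\Fc_s]-\xi\big)^2ds\,\Big|\,\Fc_\tau\Big].
\end{equation}
Moreover, for $p>2$ and $r<T$, with constants independent of $z$,
\begin{align}
 \eps_n(z)\le\bar\eps_n(z)&\le C_p\big(\|\Xb-\xi\|_p+\|D\|_p/n\big)^2,\label{eq:up}\\
 \eps_{n+1}(z)&\ge c\,(T-r)\,\|\Xb^{(r)}-\xi\|_2^2 .\label{eq:low}
\end{align}
In both inequalities, $\Xb$ refers to $n$ initial agents.
\end{Lemma}

\begin{proof}
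\step{i} Write a deviation as in~\eqref{eq:verif}. It shifts the terminal position by $\int_\tau^Te^{-\int_s^Ta}\beta_s\,ds$. The difference $g(x,\Xi^k)-g(x,\xi)$ equals $-\delta(\Xi^k-\xi)x$ plus a term that does not depend on $x$. Given $\Fc_s$, on $\{k\in K_s\}$, the event $\{T_k=T\}$ has probability $e^{-\gamma(T-s)}$ and is independent of $\Xi^k$. Since $\delta e^{-\int_s^T(a+\gamma)}=\kappa a_s$, the deviation changes the conditional cost by
\[
 \E\Big[\int_\tau^{T_k}\Big(\tfrac12\beta_s^2-\kappa a_s\beta_s\big(\E[\Xi^k|\Fc_s]-\xi\big)\Big)ds\,\Big|\,\Fc_\tau\Big].
\]
Pointwise minimization gives~\eqref{eq:regret}. Taking $\tau=S_k$, we obtain $\eps_n(z)=\sup_k\E[R^k_{S_k}\1_{k\text{ is born}}]\le\bar\eps_n(z)$.

\step{ii} On $\{k\in K_T\}$, we have $|\Xi^k-\xi|\le(N|\Xb-\xi|+D)/(N-1)\le Z$, where $Z:=2|\Xb-\xi|+2D/n$. By the conditional independence above, $\E[(\Xi^k-\xi)^2|\Fc_s]\le e^{\gamma T}\E[Z^2|\Fc_s]$ on $\{k\in K_s\}$. Thus $\max_{k\in K_t}R^k_t\le C\,\E[Z^2|\Fc_t]$, and Doob's inequality in $L^{p/2}$ gives~\eqref{eq:up}.

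\step{iii} With $n+1$ initial agents, $\Xi^1$ is the barycentre of $n$ families which are independent of $T_1$. Inequality~\eqref{eq:low} follows from~\eqref{eq:regret}, since $s\mapsto\|\Xb^{(s)}-\xi\|_2$ is nondecreasing.
\end{proof}

\section{Sharp Rate of Approximation}\label{sec:rate}

This section concerns the profile given by a solution of the MFG. We state the rate in Section~\ref{sec:rate1} and prove it in Section~\ref{sec:rate2}.

\subsection{The Critical Exponent}\label{sec:rate1}

When $v_0<v^*$, we define from~\eqref{eq:riccati} and~\eqref{eq:v}
\[
 q_*:=\Big(\max_{t\in[0,T]}h_tv_t\Big)^{-1}\in(1,\infty).
\]

\begin{Theorem}\label{thm:rate}
Under Assumption~\ref{ass:off}, let $z$ be any solution of the MFG. Then
\[
 \lim_{n\to\infty}\frac{\log\eps_n(z)}{\log n}=\lim_{n\to\infty}\frac{\log\bar\eps_n(z)}{\log n}=-\min(1,\,q_*-1).
\]
\end{Theorem}

\begin{Remark}
(i) The exponent $q_*$ is continuous in the parameters. It tends to infinity as $\lambda\to0$ with $v_0$ fixed. It tends to $1$ as $v_0\uparrow v^*$, since $q_*\le v^*/v_0$. For $x_0=\rho_0=0$, the target $z=0$ is a solution whenever $v_0<v^*$. Hence every rate $n^{-e+o(1)}$ with $e\in(0,1]$ occurs.

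\noindent(ii) When $q_*<2$, the error comes from a rare event. With probability about $n^{1-q_*}$, one agent is so far from the origin, at a time maximizing $h_tv_t$, that its descendants are as numerous as all the other agents.
\end{Remark}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sec:rate2}

By Proposition~\ref{prop:mfg}, Assumption~\ref{ass:h} holds and $v_0<v^*$. Let $\xi=\xi(z)$ and $\Sigma:=V(\cdot-\xi)$, so that $\Xb-\xi=\Sigma/N$. Denote by $(N_i,\Sigma_i)$ the contribution of the $i$th initial family. These pairs are i.i.d., and $\E\Sigma_i=0$ because $z$ solves the MFG.

\step{i} \emph{Moments.} For $\varphi=1$ or $\varphi=\cdot-\xi$, formula~\eqref{eq:tilt} gives $|P_{t,T}\varphi|\le C(1+|\cdot|)M_t$. The Gaussian integral $\langle m_t,(1+|\cdot|)^6M_t^q\rangle$ is bounded on any compact set of times on which $qh_tv_t<1$. Hence, for $q\in(1,2]$ with $q<q_*$, Lemma~\ref{lem:mom}(ii) yields
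\begin{equation}\label{eq:m1}
 \int\E_{s,x}\big[|\Sigma|^q+N^q\big]\,m_s(dx)\le C,\qquad s\in[0,T].
\end{equation}
By the von Bahr--Esseen inequality~\eqref{eq:vBE}, the whole population satisfies
\begin{equation}\label{eq:m2}
 \E|\Sigma|^q+\E|N-\E N|^q\le Cn .
\end{equation}
Since $h_T=0$, we can fix $r<T$ such that $2h_tv_t<1$ on $[r,T]$. Lemma~\ref{lem:mom}(ii) with $q=2$ then gives
\begin{equation}\label{eq:m3}
 \E|\Sigma-\Sigma^{(r)}|^2+\E|N-N^{(r)}|^2\le Cn .
\end{equation}
Finally, by Lemma~\ref{lem:mom}(i), $\E[D^p\1_{D>n^\epsilon}]$ decays faster than any power of $n$, for all $p,\epsilon>0$.

\step{ii} \emph{Upper bound.} Let $p>2$ and $q$ be as in~\eqref{eq:m2}. Since $|\Xb-\xi|\le\min(D,|\Sigma|/n)$,
\[
 \E|\Xb-\xi|^p\le n^{\epsilon p-q}\,\E|\Sigma|^q+\E[D^p\1_{D>n^\epsilon}]\le Cn^{1-q+\epsilon p}.
\]
We insert this in~\eqref{eq:up} and let $\epsilon\downarrow0$, $p\downarrow2$ and $q\uparrow\min(2,q_*)$. This gives $\bar\eps_n(z)\le n^{-\min(1,q_*-1)+o(1)}$.

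\step{iii} \emph{The lower bound $c/n$.} The variable $\E[\Sigma_1|X^1_0]$ is not constant. So there is a bounded function $\chi$, with mean $0$ and variance $1$ under $m_0$, such that $\E[\chi(X^1_0)\Sigma_1]\ne0$. Let $N':=N-N_1$ and $\Sigma':=\Sigma-\Sigma_1$. By the law of large numbers and the independence of the families,
\[
 n\Big(\frac\Sigma N-\frac{\Sigma'}{N'}\Big)=\frac nN\Big(\Sigma_1-N_1\frac{\Sigma'}{N'}\Big)\longrightarrow\frac{\Sigma_1}{\E N_1}\quad\text{in }L^1 .
\]
As $\Sigma'/N'$ is independent of $X^1_0$, the sequence $n\,\E[\chi(X^1_0)(\Xb-\xi)]$ has a nonzero limit. The $n$ variables $\chi(X^i_0)$ are orthonormal and $\Fc_0$-measurable. Bessel's inequality thus gives $\|\Xb^{(0)}-\xi\|_2^2\ge c/n$ for large $n$. By~\eqref{eq:low}, this proves the theorem if $q_*\ge2$. From now on we assume $q_*<2$.

\step{iv} \emph{One exceptional agent.} We claim that
\begin{equation}\label{eq:tail}
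 \P(|\Sigma|\ge n)\ge n^{1-q_*-o(1)} .
\end{equation}
Let $\tau<T$ maximize $h_tv_t$. Let $I:=[y_n,y_n+1]$, where $y_n>0$ solves $\frac12h_\tau y_n^2=\log n+(\log n)^{3/4}$. Then $m_\tau(I)=n^{-q_*+o(1)}$. For large $n$ and all $x\in I$, formula~\eqref{eq:tilt} gives $\E_{\tau,x}\Sigma\ge M_\tau(x)\ge6n$.

Fix $q\in(1,q_*)$ and set $e:=(q_*-q)/(q-1)$. By~\eqref{eq:m1} and Markov's inequality, there is a set $I'\subset I$ with $m_\tau(I')\ge m_\tau(I)/2$ on which $\E_{\tau,x}|\Sigma|^q\le n^{q_*+o(1)}$. Uniformly in $x\in I'$, we have
\begin{equation}\label{eq:two}
 \P_{\tau,x}(\Sigma\ge3n)\ge n^{-e-o(1)},\qquad \P_{\tau,x}(|\Sigma|\le n)\ge c .
\end{equation}
The first bound is~\eqref{eq:PZ}. The second one comes from the event that the agent survives until $T$.

Let $U$ be the number of agents of the first family located in $I'$ at time $\tau$. Then $\E U=n^{-q_*+o(1)}$. Moreover $nU\le N_1^{(\tau)}$, so that $\E U^q\le Cn^{-q}$. Inequality~\eqref{eq:PZ} gives $\P(U\ge1)\ge n^{-q_*-e-o(1)}$. Hence, with probability at least $n^{1-q_*-e-o(1)}$, some agent of the whole population lies in $I'$ at time $\tau$.

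On this event, select one such agent in an $\Fc_\tau$-measurable way. Write $\Sigma=\Sigma_{\rm in}+\Sigma_{\rm out}$, where $\Sigma_{\rm in}$ is the contribution of its family. The two terms are independent given $\Fc_\tau$. If $\Sigma_{\rm out}\ge-2n$, then $\Sigma_{\rm in}\ge3n$ implies $\Sigma\ge n$. If $\Sigma_{\rm out}<-2n$, then $|\Sigma_{\rm in}|\le n$ implies $\Sigma\le-n$. By~\eqref{eq:two}, we obtain $\P(|\Sigma|\ge n)\ge n^{1-q_*-2e-o(1)}$. Letting $q\uparrow q_*$ proves~\eqref{eq:tail}.

\step{v} \emph{Conclusion.} Given $\epsilon>0$, choose $q\in(1,q_*)$ with $q(1+\epsilon)>q_*$. By~\eqref{eq:m2}, we have $\P(N>n^{1+\epsilon})\le Cn^{1-q(1+\epsilon)}$, which is negligible compared with~\eqref{eq:tail}. Thus $\P(|\Xb-\xi|\ge n^{-\epsilon})\ge n^{1-q_*-o(1)}$. As $\epsilon$ is arbitrary,
\begin{equation}\label{eq:var}
 \|\Xb-\xi\|_2^2\ge n^{1-q_*-o(1)} .
\end{equation}
It remains to see that the agents can anticipate this fluctuation. Since $N^{(r)}\ge n$,
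\[
 \Big|\frac\Sigma N-\frac{\Sigma^{(r)}}{N^{(r)}}\Big|\le\frac{|\Sigma-\Sigma^{(r)}|+D\,|N-N^{(r)}|}n .
\]
Let $Z$ be the projection of $\Sigma^{(r)}/N^{(r)}$ on $[-n^\epsilon,n^\epsilon]$. Using the last display and~\eqref{eq:m3} on $\{D\le n^\epsilon\}$, we get
\[
 \|\Xb-\Xb^{(r)}\|_2^2\le\|\Xb-\xi-Z\|_2^2\le Cn^{2\epsilon-1}+4\,\E[D^2\1_{D>n^\epsilon}].
\]
For $2\epsilon<2-q_*$ this is negligible compared with~\eqref{eq:var}. Therefore $\|\Xb^{(r)}-\xi\|_2^2\ge n^{1-q_*-o(1)}$, and~\eqref{eq:low} concludes the proof.\qed

\section{Escaping Equilibria}\label{sec:escape}

We now let the target depend on $n$. Section~\ref{sec:esc1} states the existence of approximate equilibria far from any solution of the MFG, together with a converse. The proofs occupy Section~\ref{sec:esc2}.

\subsection{Beyond the Singularity}\label{sec:esc1}

When $\kappa B<1$, we define
\[
 \zeta:=\frac{\kappa A}{1-\kappa B},\qquad v_*:=\frac1{h_0+\eta_0\zeta}<v^* .
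\]
These numbers depend only on $(T,\gamma,\lambda,\delta)$. For $v_0<v^*$, the quantity $\delta\theta-1$ has the sign of $v_0-v_*$. So $v_*$ is the initial variance at which the singularity occurs, and $v^*$ is the one at which the explosion occurs.

\begin{Assumption}\label{ass:esc}
Assumption~\ref{ass:h} holds, $\kappa B<1$ and $\lambda v_*^2>1$.
\end{Assumption}

\begin{Remark}\label{rem:small}
This open condition holds for any $(T,\gamma,\delta)$ if $\lambda$ is small. Indeed, as $\lambda\to0$, we have $h,\eta=O(\lambda)$, $A\to e^{-\int_0^Ta}$ and $B\to1-e^{-\int_0^Ta}$, so that $v_*\ge c/\lambda$. It also holds for any $(\gamma,\lambda,\delta)$ if $T$ is small, since $h,\eta,B\to0$ and $A\to1$ as $T\to0$.
\end{Remark}

Let $L_n^\pm:=\rho_0\pm\sqrt{2v_0\log n}$, which approximate the extreme initial positions. We define $z_n^\pm$ as the solution of $\xi(z)=AL_n^\pm+Bz$, that is,
\[
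 z_n^\pm:=\zeta L_n^\pm+\frac{x_0}{(1+\delta)(1-\kappa B)} .
\]

\begin{Theorem}\label{thm:escape}
Let Assumptions~\ref{ass:off} and~\ref{ass:esc} hold, and let $v_0>v_*$. Then, for large $n$,
\[
 \eps_n(z_n^\pm)\le\bar\eps_n(z_n^\pm)\le C\,\frac{(\log\log n)^{12}}{\log n} .
\]
Under the corresponding profiles, $\Xb-\xi(z_n^\pm)\to0$ in every $L^p$, $p<\infty$, and $\xi(z_n^\pm)\sim\pm\frac\zeta\kappa\sqrt{2v_0\log n}$.
\end{Theorem}

By Proposition~\ref{prop:mfg}, the MFG has exactly one solution if $v_*<v_0<v^*$, and none if $v_0\ge v^*$. The next result classifies the approximate equilibria of the form $\alpha^z$ on both sides of $v_*$, when branching is weak.

\begin{Theorem}\label{thm:converse}
For every $(T,\gamma,\delta)$ there is $\lambda_0>0$ with the following property. Let $\lambda<\lambda_0$ and let Assumption~\ref{ass:off} hold. Then Assumption~\ref{ass:esc} holds. Suppose further that $\lambda^{-1/2}<v_0<v^*$ and $v_0\ne v_*$, and denote by $z_\infty$ the solution of the MFG. Every sequence $(z_n)$ such that $\eps_n(z_n)\to0$ satisfies:

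\noindent{\rm(i)} $z_n\to z_\infty$, if $v_0<v_*$;

\noindent{\rm(ii)} $\mathrm{dist}\big(z_n,\{z_\infty,z_n^+,z_n^-\}\big)\to0$, if $v_0>v_*$.
\end{Theorem}

\begin{Remark}
(i) The mechanism is the following. The measure $m_T$ is carried by families that start near $(\rho_0+v_0\eta_0z)/(1-h_0v_0)$. Once this point passes $L_n^+$, the finite population contains no such family. The slope of the best response then drops from $\delta\theta>1$ to $\kappa B<1$, and a new fixed point appears.

\noindent(ii) Let $\rho_0=0<x_0$ and $v_*<v_0<v^*$. The solution of the MFG has terminal barycentre $x_0\theta/(1-\delta\theta)<0$, which is the reversal reported in~\cite{CRT}. Theorem~\ref{thm:escape} shows that the finite game still has an approximate equilibrium on the side of $x_0$.

\noindent(iii) The simulations of~\cite{CRT} have $\lambda v_0^2<1$, whereas Theorem~\ref{thm:escape} requires $v_0>v_*>\lambda^{-1/2}$. We do not know whether the theorem holds without the condition $\lambda v_*^2>1$.
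\end{Remark}

\subsection{Technical Proofs}\label{sec:esc2}

\subsubsection{A Family Started Far from the Origin}

Consider the open cone
\[
 \Gc:=\big\{(x,z)\in(0,\infty)^2;\ h_0x+\eta_0z<\sqrt\lambda\,x\big\}.
\]
The condition $\lambda v_*^2>1$ means that $(1,\zeta)\in\Gc$. The next lemma says that, far out in this cone, the fate of a family is decided almost immediately.

\begin{Lemma}\label{lem:cone}
Let $\Kc\subset\Gc$ be compact. There exist $q\in(1,2]$ and $c,C>0$ such that, for all $L\ge2$, $(x,z)\in L\Kc$, $r\in[0,T]$ and affine $\varphi$ with $|\varphi|\le L+|\cdot|$,
\begin{equation}\label{eq:cone}
 \E_{0,x}\big|V(\varphi)-V(\varphi)^{(r)}\big|^q\le CL^6M_0(x)^q\,e^{-cL^2r}.
\end{equation}
In addition, $\P_{0,x}\big(N\ge M_0(x)/2\big)\ge L^{-C}$.
\end{Lemma}

\begin{proof}
\step{i} Start $Y$ from $x$ and set $y_t:=\E Y_t$ and $\pi_t:=h_ty_t+\eta_tz$. Then $cL\le y_t\le CL$ and, by~\eqref{eq:riccati},
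\[
 \dot y=-a(y-z)+2\pi,\qquad\dot\pi=a\pi-2\lambda y,\qquad\pi_T=0 .
\]
We claim that $w:=\pi/y$ is decreasing. With $\chi:=z/y$, we have
\[
 \dot w=aw(2-\chi)-2\lambda-2w^2,\qquad\dot\chi=-\chi\big(2w-a(1-\chi)\big).
\]
At a zero of $\dot w$, necessarily $w>0$ and $\chi<2$. Since $\dot a\ge a^2$, at such a point
\[
 \ddot w=\dot aw(2-\chi)-aw\dot\chi\ge a^2w(2-2\chi+\chi^2)+2aw^2\chi>0 .
\]
But $\dot w_T=-2\lambda<0$, so the last zero of $\dot w$ would satisfy $\ddot w\le0$. Hence $\dot w$ has no zero, and $0\le w_t\le w_0<\sqrt\lambda$. The equation for $M$ now gives
\[
 \frac d{dt}H_t(y_t)=\pi_t^2-\lambda y_t^2-h_t\le-(\lambda-w_0^2)y_t^2\le-cL^2 .
\]

\step{ii} The variable $G_t:=Y_t-y_t$ is a centred Gaussian with variance at most $Ct$, and
\[
 H_t(Y_t)=H_t(y_t)+\pi_tG_t+\tfrac12h_tG_t^2\le H_0(x)-cL^2t+CL|G_t|+CG_t^2 .
\]
For $q-1$ small, \eqref{eq:tilt} and H\"older's inequality give
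\begin{align*}
 P_{0,t}\big[(L+|\cdot|)^6M_t^q\big](x)&=M_0(x)\,\E\big[(L+|Y_t|)^6e^{(q-1)H_t(Y_t)}\big]\\
 &\le CL^6M_0(x)^q\exp\big(-c(q-1)L^2t+C(q-1)^2L^2t\big),
\end{align*}
with constants independent of $q$. We fix $q$ so close to $1$ that $C(q-1)\le c/2$. Since $|P_{t,T}\varphi|\le C(L+|\cdot|)M_t$, Lemma~\ref{lem:mom}(ii) yields~\eqref{eq:cone}. The last assertion follows from~\eqref{eq:PZ} and the case $r=0$, $\varphi=1$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:escape}}

By reflection of the model, it suffices to treat $z_n^+$. From now on we write $L:=L_n^+$. The theorem follows from~\eqref{eq:up}, Lemma~\ref{lem:mom}(i) and the next proposition.

\begin{Proposition}\label{prop:bary}
Under the assumptions of Theorem~\ref{thm:escape}, let $z_n/L\to\zeta$. Then, under $\alpha^{z_n}$, for every $p\ge1$ and large $n$,
\[
 \big\|\Xb-AL-Bz_n\big\|_p\le C_p\,\frac{(\log L)^6}L .
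\]
\end{Proposition}

\begin{proof}
We take $n$ large throughout. Let $\xi_n:=AL+Bz_n$ and $\Sigma:=V(\cdot-\xi_n)$. Set $\omega:=(\log L)^2$, so that $e^{-c\omega}$ is smaller than any power of $1/L$. We use the precision $b:=\omega^3/L$ and the intervals
\[
 I:=\Big[L_n^--\frac\omega L,\ L+\frac\omega L\Big],\qquad I':=\Big[L-\frac{\omega^2}L,\ L+\frac\omega L\Big].
\]
Let $\Omega_0$ be the event that all initial positions lie in $I$. The Gaussian tail bound gives $\P(\Omega_0^c)\le e^{-c\omega}$.

\step{i} \emph{The weight of each starting point.} We have $nM_0(x)\,m_0(dx)=(2\pi v_0)^{-1/2}M_0(L)e^{\Psi(x)}dx$, where
\begin{equation}\label{eq:Psi}
 \Psi(x):=\log n-\frac{(x-\rho_0)^2}{2v_0}+H_0(x)-H_0(L).
\end{equation}
This function is quadratic and vanishes at $L$, so $\Psi(x)=(x-L)\Psi'\big(\frac{x+L}2\big)$. For $x\in I$ with $x\le L$, the midpoint lies between $\rho_0-\omega/(2L)$ and $L$. At these two points, the affine function $\Psi'$ takes the values
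\[
 \big(\eta_0\zeta+o(1)\big)L\qquad\text{and}\qquad\Big(\frac1{v_*}-\frac1{v_0}+o(1)\Big)L .
\]
Both are at least $cL$, because $v_0>v_*$. Since also $|\Psi'|\le CL$ on $I$, we obtain
\begin{equation}\label{eq:Psib}
 \Psi\le-c\omega^2\quad\text{on }I\setminus I',\qquad\Psi\le C\omega\quad\text{on }I' .
\end{equation}

\step{ii} \emph{A lower bound on the population.} The interval $[L-\omega/L,\,L-\omega/(2L)]$ has $m_0$-measure at least $e^{c\omega}/n$, and $M_0\ge M_0(L)e^{-C\omega}$ on it. By Lemma~\ref{lem:cone}, a family started there reaches half of its expected size with probability at least $L^{-C}$. As the families are independent,
\begin{equation}\label{eq:Nlow}
 \P\big(N<M_0(L)e^{-C\omega}\big)\le\exp\big(-L^{-C}e^{c\omega}\big)\le e^{-\omega}.
\end{equation}

\step{iii} \emph{Families started in $I'$ have their barycentre near $\xi_n$.} Let $x\in I'$ and $r:=\omega^2/L^2$. With $d(y):=\E[Y_T|Y_r=y]-\xi_n$, we have under $\P_{0,x}$
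\[
 N^{(r)}=\sum_{k\in K_r}M_r(X^k_r),\qquad\Sigma^{(r)}=\sum_{k\in K_r}M_r(X^k_r)\,d(X^k_r).
\]
Given $Y_0=x$, the variable $d(Y_r)$ is Gaussian with mean $A(x-L)=O(\omega^2/L)$ and variance $O(\omega^2/L^2)$. By~\eqref{eq:tilt},
\[
 \E_{0,x}\big(|\Sigma^{(r)}|-bN^{(r)}\big)^+\le M_0(x)\,\E\big(|d(Y_r)|-b\big)^+\le M_0(x)e^{-c\omega^4}.
\]
Moreover, \eqref{eq:cone} gives $\E_{0,x}\big[|\Sigma-\Sigma^{(r)}|+|N-N^{(r)}|\big]\le M_0(x)e^{-c\omega^2}$. Therefore
\begin{equation}\label{eq:good}
 \E_{0,x}\big(|\Sigma|-bN\big)^+\le M_0(x)e^{-c\omega^2},\qquad x\in I' .
\end{equation}

\step{iv} \emph{Summing over the families.} The quantity $(|\Sigma|-bN)^+$ is subadditive over families. For $x\in I\setminus I'$ we use the crude bound $\E_{0,x}|\Sigma|\le CLM_0(x)$. Together with~\eqref{eq:Psib} and~\eqref{eq:good}, it gives for the whole population
\[
 \E\big[\1_{\Omega_0}(|\Sigma|-bN)^+\big]\le CM_0(L)\big(e^{C\omega-c\omega^2}+L^2e^{-c\omega^2}\big)\le M_0(L)e^{-c\omega^2}.
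\]
If $|\Xb-\xi_n|>2b$, then $(|\Sigma|-bN)^+\ge bN$. Markov's inequality and~\eqref{eq:Nlow} thus yield $\P(|\Xb-\xi_n|>2b)\le e^{-c\omega}$. By Lemma~\ref{lem:mom}(i) and the Cauchy--Schwarz inequality,
\[
 \|\Xb-\xi_n\|_p\le2b+C_pLe^{-c\omega/(2p)}\le C_p\,b .\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:converse}}

Assumption~\ref{ass:esc} holds for small $\lambda$ by Remark~\ref{rem:small}. Since $z_{n+1}^\pm-z_n^\pm\to0$, we may shift the index of the sequence by one. Inequality~\eqref{eq:low} then gives, under $\alpha^{z_n}$ with $n$ initial agents,
\begin{equation}\label{eq:fix}
 \E\Xb-\xi(z_n)\longrightarrow0 .
\end{equation}
It suffices to show that every subsequence has a further subsequence along which the conclusion holds. Up to a reflection, we may thus assume that $z_n\ge0$ and $z_n/L\to\zeta'\in[0,\infty]$.

\step{i} \emph{The case $\zeta'=0$.} Fix $q\in(1,\min(2,q_*))$. We repeat Step~(i) of Section~\ref{sec:rate2} with $\varphi=\cdot-\rho(z_n)$, for which each family has a centred contribution. The coefficient of $x^2$ in the Gaussian integrals does not depend on $z_n$. The other two coefficients are $O(1+z_n)$ and $O(1+z_n^2)$. Hence these integrals are at most $e^{C(1+z_n^2)}=n^{o(1)}$, and $\E|\Xb-\rho(z_n)|^q\le n^{1-q+o(1)}$. By~\eqref{eq:fix}, $\rho(z_n)-\xi(z_n)\to0$. As $\delta\theta\ne1$, this means that $z_n\to z_\infty$. From now on we assume $\zeta'>0$.

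\step{ii} \emph{An a priori bound.} In this step, $C_1$ denotes constants that depend only on $(T,\gamma,\delta)$, and $\lambda_0\le1$ is small. We have $H_0(x)\le C_1\lambda(1+x^2+z_n^2)$. Let $G:=\max_i|X^i_0|$. For $s>0$, Jensen's inequality and~\eqref{eq:tilt} give
\[
 \Xb^{(0)}\le\frac1s\log\sum_{i=1}^nP_{0,T}[e^{s\,\cdot}](X^i_0)
 \le AG+Bz_n+C_1s+\frac{\log n+C_1\lambda(1+G^2+z_n^2)}s .
\]
For large $n$, we have $\E G^2\le2L^2$, and $\log n\le L^2$ because $v_0>1$. The choice $s=L+\sqrt\lambda\,z_n$ yields $\E\Xb\le(B+C_1\sqrt\lambda)z_n+C_1L$. Now $\xi$ has slope $1+1/\delta$, while $B+C_1\sqrt\lambda\le1$ for small $\lambda$. By~\eqref{eq:fix}, $\zeta'\le\delta C_1$. Since $h_0,\eta_0=O(\lambda)$, we can choose $\lambda_0$ so that
\begin{equation}\label{eq:apriori}
 h_0+\eta_0\zeta'<\sqrt\lambda .
\end{equation}

\step{iii} \emph{The barycentre at leading order.} With $\Psi$ as in~\eqref{eq:Psi}, we have locally uniformly in $y$
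\[
 \frac{\Psi(Ly)}{L^2}\longrightarrow\psi(y):=\frac12\Big(\frac1{v_0}-h_0\Big)(1-y^2)+\eta_0\zeta'(y-1).
\]
As $v_0<v^*$, the function $\psi$ is strictly concave. Its maximum on $[-1,1]$ is attained at $\hat y:=\min\big(1,\,v_0\eta_0\zeta'/(1-h_0v_0)\big)>0$, and
\begin{equation}\label{eq:max}
 h_0+\eta_0\frac{\zeta'}{\hat y}=\max\Big(h_0+\eta_0\zeta',\ \frac1{v_0}\Big).
\end{equation}
By~\eqref{eq:apriori} and $v_0>\lambda^{-1/2}$, it follows that $(\hat y,\zeta')\in\Gc$.

Take $y\in(0,\hat y)$ close to $\hat y$. Count the families that start in $[yL,yL+1]$ and reach half of their expected size. By Lemma~\ref{lem:cone}, this binomial variable has mean $\exp\big((\frac{1-y^2}{2v_0}+o(1))L^2\big)\to\infty$. Hence $N\ge M_0(L)e^{(\psi(y)-o(1))L^2}$ with probability tending to one.

Next fix $\epsilon>0$, and let $I$ be as in the proof of Proposition~\ref{prop:bary}. Count the agents alive at time $T$ whose family started in $I$ and whose distance to $(A\hat y+B\zeta')L$ exceeds $\epsilon L$. By~\eqref{eq:tilt}, their expected number is at most $M_0(L)e^{(\psi(\hat y)-c_\epsilon)L^2}$ for some $c_\epsilon>0$. Indeed, either the starting point is at distance at least $\epsilon L/(3A)$ from $\hat yL$, or $Y_T$ is at distance at least $\epsilon L/3$ from its mean.

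We choose $y$ with $\psi(y)>\psi(\hat y)-c_\epsilon$. Since $\P(\Omega_0)\to1$, the proportion of agents at distance more than $\epsilon L$ from $(A\hat y+B\zeta')L$ tends to zero in probability. As $D/L$ is bounded in $L^2$, we conclude that $\E\Xb/L\to A\hat y+B\zeta'$.

\step{iv} \emph{Conclusion.} By~\eqref{eq:fix}, $\zeta'/\kappa=A\hat y+B\zeta'$, that is, $\zeta'=\zeta\hat y$. The left-hand side of~\eqref{eq:max} therefore equals $1/v_*$. Since $v_0\ne v_*$, this forces $v_0>v_*$ and $\zeta'=\zeta$. Proposition~\ref{prop:bary} and~\eqref{eq:fix} then give $AL+Bz_n-\xi(z_n)\to0$, which means that $z_n-z_n^+\to0$.\qed

\appendix
\section{Proof of Lemma~\ref{lem:mom}}\label{app}

\step{i} For $c$ small, \eqref{eq:tilt} gives $P_{0,T}[e^{c|\cdot|^2}](x)\le e^{C(1+x^2+z^2)}$. Let $G:=\max_i|X^i_0|$. By Markov's inequality, for all $s\ge0$,
\[
 \P\Big(c\max_{k\in K_T}|X^k_T|^2>\log n+C(1+G^2+z^2)+s\,\Big|\,\Fc_0\Big)\le e^{-s}.
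\]
The claim follows, since $\|G\|_p\le C_p\sqrt{\log n}$ and $|\xi(z)|\le C(1+|z|)$.

\step{ii} We use the inequality of von Bahr and Esseen~\cite{vBE}: for martingale differences $\Delta_1,\dots,\Delta_j$ and $q\in[1,2]$,
\begin{equation}\label{eq:vBE}
 \E|\Delta_1+\dots+\Delta_j|^q\le2\sum_{i=1}^j\E|\Delta_i|^q .
\end{equation}
Its use for branching processes is classical, see Biggins~\cite{Biggins}.

Suppose first that $r=s$, and write $\varphi_t:=P_{t,T}\varphi$. If agent $k$ dies before $T$ and leaves $\ell_k$ children, set $U_k:=\ell_k\varphi_{T_k}(X^k_{T_k})$. If it is alive at time $T$, set $U_k:=\varphi(X^k_T)$. In both cases let $\Delta_k:=U_k-\varphi_{S_k}(X^k_{S_k})$. If $k$ is never born, let $U_k=\Delta_k=0$. The family is almost surely finite, and the sum telescopes: $\sum_k\Delta_k=V(\varphi)-\varphi_s(x)$.

Enumerate the labels so that each one comes after its parent, and reveal their noises in this order. By the branching property, the $\Delta_k$ are martingale differences, and $\E|\Delta_k|^q\le2^q\,\E|U_k|^q$. Since deaths occur at rate $\gamma$,
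\[
 \sum_k\E_{s,x}|U_k|^q=\gamma\int_s^TP_{s,t}\Big[\sum_\ell\ell^qp_\ell\,|\varphi_t|^q\Big](x)\,dt+P_{s,T}\big[|\varphi|^q\big](x).
\]
Assumption~\ref{ass:off} gives $\sum_\ell\ell^qp_\ell\le C(1+|\cdot|^2)^q$. The claim for $r=s$ then follows from~\eqref{eq:vBE} and Fatou's lemma.

For $r>s$, given $\Fc_r$, the difference $V(\varphi)-V(\varphi)^{(r)}$ is a sum of independent centred terms, one for each $k\in K_r$. We apply~\eqref{eq:vBE} conditionally on $\Fc_r$, bound each term by the previous case, and use $P_{s,r}P_{r,t}=P_{s,t}$.\qed

\end{document}
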